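Claude

*Autonomous unpublished manuscript*

Article

# How Much of the Integrality Gap Can Benders Cuts Close? A Sharp Bound for Asynchronous Decomposition of Unit Commitment with Lipschitz Recourse

**Abstract:** Asynchronous level decomposition solves two-stage unit-commitment (UC) problems by letting $w$ workers feed cuts to a mixed-integer master program. It stops only when these cuts certify a high enough lower bound. We determine how far $K$ cuts per worker, valid for the continuous relaxation, can lift that bound above the value of the relaxation. Consider a fixed set of units over $T$ periods, and suppose that the recourse functions are finite and Lipschitz in the $\ell_1$-norm, with constants of bounded sum. On every such instance, wherever the cuts are generated, the lift is at most a constant times
$$\min\Big\{T,\ wK,\ T^{2/3}\ln^{1/3}\big(2+K\min\{1,wT^{-2/3}\}\big)\Big\}.$$
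A one-generator example attains this bound, up to an absolute constant, for all $T$, $w$, and $K\ge2$. Hence, a lift proportional to the horizon always requires exponentially many cuts, regardless of the number of workers, the task allocation, and the stabilization. We verify the hypotheses for a stochastic hydrothermal model under explicit data conditions that exclude feasibility cuts.

**Keywords:** stochastic unit commitment; Benders decomposition; asynchronous computing; level decomposition; integrality gap; discrepancy

## 1. Introduction

In a two-stage stochastic unit-commitment (UC) problem, the on/off statuses of the generators are chosen first, and the dispatch is chosen once a scenario is revealed. Benders decomposition [1] keeps the statuses in a mixed-integer master program and replaces the dispatch costs by cuts. In its multicut form [2], each group of scenarios has its own cuts, which can be computed by its own worker.

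Colonetti, Finardi, and de Oliveira [3] combine this scheme with level stabilization [4] and asynchronous evaluation, extending the convex method of Reference [5]. They prove that the optimality gap tends to zero, without stating a rate. They also report substantial time savings on week-long hydrothermal problems solved to a tolerance of 1%. Their design leaves much to tune: the number of workers, the partition of the scenarios, the allocation of tasks, the coordination rule, and the stability center. We ask how much any such tuning can achieve.

Exponential lower bounds are known for particular problems. Hijazi, Bonami, and Ouorou [6] give an example with $n$ binary variables on which outer approximation needs $2^n$ iterations. Basu, Jiang, Kerger, and Molinaro [7] prove exponential worst-case bounds for mixed-integer convex optimization with first-order oracles. For continuous problems, Klein and Young [8] use discrepancy to bound the iterations of Dantzig–Wolfe-type methods. These results exhibit hard instances, but they do not say what happens on a given UC instance, or how the certified bound grows as the workers return cuts.

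We answer both questions for Lipschitz recourse functions and for cuts that are valid on the convex hull of the first-stage set. Such cuts include ordinary Benders cuts, Pareto-optimal cuts [9], and cuts generated at fractional points. Our results are as follows.

- Theorem 1 bounds the progress beyond the continuous relaxation on *every* instance whose feasible schedules can be spliced together with small repairs. UC constraints have this property.
- One well-chosen cut per worker certifies the value of the relaxation. In contrast, under the data conditions of Section 3, exceeding that value by a fixed amount per period takes exponentially many cuts in the horizon (Corollaries 1 and 2).
- Theorem 2 shows that the bound has the exact order in the horizon $T$, the number of workers $w$, and the number of cuts $K\ge2$ simultaneously. In the extremal example, calling the workers at different points is worth a factor of $\min\{w,T^{2/3}\}$ in the number of evaluations, up to constant factors in the progress made.

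The starting idea is classical: a randomly rounded point nearly satisfies any short list of inequalities [10]. Reference [11], for instance, uses random points to limit the strength of dense cutting planes. For unconstrained binary variables, this idea gives progress of order at most $\sqrt{T\ln K}$. Theorem 2 shows that this estimate is false for UC, because rounding the periods independently creates start-ups. We instead merge entire schedules in pairs, adapting the halving argument of Lovász, Spencer, and Vesztergombi [12] (see also its multiple-choice version in Reference [13]). Each merge uses the theorems of Hobby and Rice [14] and Spencer [15]. A similar balance between switching and imbalance produces the exponent $2/3$ in online necklace splitting [16] and in bandit problems with switching costs [17]. To our knowledge, neither the bound for Benders master programs nor the matching construction has appeared before.

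Section 2 proves the general bound. Section 3 verifies its hypotheses for hydrothermal UC and introduces the extremal example. Section 4 proves sharpness, and Section 5 discusses the scope of the results.

## 2. Materials and Methods

Let $\mathcal X\subset[0,1]^n$ be nonempty and compact, and let $f^1,\dots,f^w$ be convex. In the two-stage setting, the component $f^j$ is the probability-weighted recourse cost of the $j$th group of scenarios. We write
$$f(x):=c^\top x+\sum_{j=1}^w f^j(x),\qquad f_*:=\min_{\mathcal X}f,\qquad f_{\rm rel}:=\min_{\operatorname{conv}\mathcal X}f. \tag{1}$$
The difference $f_*-f_{\rm rel}$ is the integrality gap.

### 2.1. Lower Bounds in the Asynchronous Level Decomposition

A *cut* for $f^j$ is an affine function that does not exceed $f^j$ on $\operatorname{conv}\mathcal X$. A *$K$-model* is a function
$$\check f(x)=c^\top x+\sum_{j=1}^w\max_{1\le i\le K}\ell_{ji}(x), \tag{2}$$
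where each $\ell_{ji}$ is a cut for $f^j$. Repetitions are allowed, and different components may have been evaluated at unrelated points. The *gain* of the model is
$$\min_{\mathcal X}\check f-f_{\rm rel}.$$

In the absence of feasibility cuts, Algorithm 1 of Reference [3] projects a stability center onto $\{x\in\mathcal X:\check f(x)\le f^{\rm lev}\}$, where $\check f$ is its current model. It raises its lower bound to $f^{\rm lev}$ only if this set is empty. Thus, every lower bound that it computes is smaller than $\min_{\mathcal X}\check f$. Classical Benders decomposition uses this minimum itself. An upper estimate on the gain therefore limits both methods, even when their master programs are solved exactly.

### 2.2. Analysis of the Gain

We make two assumptions.

**Hypothesis 1 (H1).** *There is $\rho\in[1,n]$ such that, for all $x,x'\in\mathcal X$ and all $t$, the spliced vector $(x_1,\dots,x_t,x'_{t+1},\dots,x'_n)$ is within $\ell_1$-distance $\rho$ of $\mathcal X$.*

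**Hypothesis 2 (H2).** *Each $f^j$ is finite on $\operatorname{conv}\mathcal X$ and Lipschitz there in the $\ell_1$-norm, with constant $\Lambda_j>0$.*

Under H2, no feasibility cuts arise. Set $\Lambda:=\|c\|_\infty+\sum_j\Lambda_j$. For $\nu\ge1$, define
$$\Phi(\nu,w,K):=\min\{\nu,\ wK,\ \nu^{2/3}\kappa^{1/3}\},\qquad \kappa:=\ln\big(2+K\min\{1,w\nu^{-2/3}\}\big). \tag{3}$$

Degenerate subproblems can return very steep cuts even when H2 holds. The first lemma shows that such cuts bring no advantage.

**Lemma 1.** *Under H2, for every cut $\ell$ for $f^j$, there is a cut $\ell'$ for $f^j$ with $\ell'\ge\ell$ on $\operatorname{conv}\mathcal X$ and $\|\nabla\ell'\|_\infty\le\Lambda_j$. Moreover, some $1$-model has gain zero.*

**Proof of Lemma 1.** The function
$$\tilde f^j(x):=\min_{z\in\operatorname{conv}\mathcal X}\{f^j(z)+\Lambda_j\|x-z\|_1\}$$
is convex and $\Lambda_j$-Lipschitz on $\mathbb R^n$, and it equals $f^j$ on $\operatorname{conv}\mathcal X$. Let $x^\circ$ minimize $\tilde f^j-\ell$ over $\operatorname{conv}\mathcal X$. By optimality, some $g\in\partial\tilde f^j(x^\circ)$ satisfies $\langle g-\nabla\ell,x-x^\circ\rangle\ge0$ on that set. Since $f^j(x^\circ)\ge\ell(x^\circ)$, the cut $\ell'(x):=f^j(x^\circ)+\langle g,x-x^\circ\rangle$ has the required properties.

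Likewise, at a minimizer $\bar x$ of $f$ over $\operatorname{conv}\mathcal X$, there are $g_j\in\partial\tilde f^j(\bar x)$ with $\langle c+\sum_jg_j,x-\bar x\rangle\ge0$ on that set. The corresponding $1$-model is affine, and its minimum over $\operatorname{conv}\mathcal X$, hence over $\mathcal X$, is $f_{\rm rel}$. $\square$

For a sign vector $\sigma$, let $\operatorname{ch}(\sigma)$ be the number of indices $t$ with $\sigma_t\ne\sigma_{t+1}$. The *hybrid* $[x,x']_\sigma$ has coordinate $x_t$ where $\sigma_t=1$ and $x'_t$ where $\sigma_t=-1$. With $\circ$ denoting the coordinatewise product,
$$[x,x']_\sigma=\tfrac12(x+x')+\tfrac12\,\sigma\circ(x-x'). \tag{4}$$

**Lemma 2.** *Under H1, if $x,x'\in\mathcal X$, then $[x,x']_\sigma$ is within $\ell_1$-distance $\rho\operatorname{ch}(\sigma)$ of $\mathcal X$.*

**Proof of Lemma 2.** We use induction on $k=\operatorname{ch}(\sigma)$, the case $k=0$ being clear. Let $t$ be the last index with $\sigma_t\ne\sigma_{t+1}$, and obtain $\sigma'$ by reversing the signs after $t$. Some $z\in\mathcal X$ is within $\rho(k-1)$ of $[x,x']_{\sigma'}$. Splice the first $t$ coordinates of $z$ with the remaining coordinates of $x$ or $x'$, as selected by $\sigma_{t+1}$. The result is within $\rho(k-1)$ of $[x,x']_\sigma$ and, by H1, within $\rho$ of $\mathcal X$. $\square$

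To choose the signs, we use three published facts.

- **Hobby–Rice theorem** [14]. Given $M$ integrable functions on an interval, some $\pm1$-valued step function with at most $M$ jumps is orthogonal to all of them.
- **Spencer's theorem** [15]. For $A\in[-1,1]^{M\times p}$, some $\varepsilon\in\{\pm1\}^p$ satisfies $\|A\varepsilon\|_\infty\le C_0\sqrt{p\ln(2+M/p)}$, where $C_0$ is absolute. The case $M<p$ follows by adding zero rows.
- **Maximal inequality** ([18], Chapter 2). For $A\in[-1,1]^{K\times p}$ and uniformly random signs $\varepsilon$, we have $\mathbb E\|A\varepsilon\|_\infty\le\sqrt{2p\ln(2K)}$.

**Lemma 3.** *Let $\alpha_{ji}\in[-1,1]^N$ for $j\le w$ and $i\le K$, and let $\lambda_j\ge0$ sum to one. For $\sigma\in\{\pm1\}^N$, set*
$$D(\sigma):=\sum_j\lambda_j\max_i|\langle\alpha_{ji},\sigma\rangle|.$$

*(a) Some $\sigma$ has $\operatorname{ch}(\sigma)\le wK$ and $D(\sigma)\le2wK$.*

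*(b) For every integer $p\in[1,N]$, some $\sigma$ has $\operatorname{ch}(\sigma)\le p-1$ and*
$$D(\sigma)\le C_1N\sqrt{\frac{\ln(2+K\min\{1,w/p\})}{p}},$$
*where $C_1$ is absolute.*

**Proof of Lemma 3.** (a) Regard each $\alpha_{ji}$ as a function on $[0,N]$ that is constant on the cells $(t-1,t)$. Apply the Hobby–Rice theorem to these $wK$ functions, and let $\sigma_t$ be the value of the resulting step function immediately to the left of $t$. Then $\operatorname{ch}(\sigma)\le wK$. The step function differs from $\sigma$ on at most $wK$ cells, and each such cell changes an inner product by at most $2$.

(b) Divide the coordinates into $p$ consecutive blocks of length at most $2N/p$, and take $\sigma$ constant on each block. Every block sum of an $\alpha_{ji}$ is at most $2N/p$ in absolute value. If $w\le p$, apply Spencer's theorem to the $wK$ rows of block sums. If $w>p$, choose the block signs at random. The maximal inequality, applied separately to each $j$, gives
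$$\mathbb E D(\sigma)\le(2N/p)\sqrt{2p\ln(2K)}.$$
Since $\ln(2K)\le2\ln(2+K)$, the claim follows. $\square$

**Theorem 1.** *There is an absolute constant $C$ with the following property. Under H1 and H2, every $K$-model and every $\bar x\in\operatorname{conv}\mathcal X$ satisfy*
$$\min_{\mathcal X}\check f\le f(\bar x)+C\rho\Lambda\,\Phi(n/\rho,w,K). \tag{5}$$
*In particular, the gain of every $K$-model is at most $C\rho\Lambda\,\Phi(n/\rho,w,K)$.*

**Proof of Theorem 1.** By Lemma 1, we may assume that the slopes $g_{ji}:=\nabla\ell_{ji}$ satisfy $\|g_{ji}\|_\infty\le\Lambda_j$. Absorb $c^\top x$ into the cuts of the first component, and add $\|c\|_\infty$ to $\Lambda_1$. Now $\sum_j\Lambda_j=\Lambda$, and $\check f$ is $\Lambda$-Lipschitz on $\mathbb R^n$.

It suffices to prove (5) with $\check f(\bar x)$ in place of $f(\bar x)$. Averages of $2^k$ points of $\mathcal X$, with repetitions allowed and $k$ arbitrary, are dense in $\operatorname{conv}\mathcal X$. By continuity, we may assume that $\bar x$ is such an average. We proceed in two steps: (i) we halve the list of points while controlling the model at their average, and (ii) we sum the losses until one point remains.

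(i) Suppose that the list consists of $m$ pairs $(x^u,x'^u)$, $u=1,\dots,m$, with average $x^{\rm old}$. Define $\alpha_{ji}\in[-1,1]^{mn}$ by concatenating the $m$ vectors
$$g_{ji}\circ(x^u-x'^u)/\Lambda_j,$$
and set $\lambda_j:=\Lambda_j/\Lambda$. Given $\sigma=(\sigma^1,\dots,\sigma^m)\in\{\pm1\}^{mn}$, let $y$ be the average of the hybrids $[x^u,x'^u]_{\sigma^u}$. By (4),
$$\langle g_{ji},y-x^{\rm old}\rangle=\frac{\Lambda_j}{2m}\langle\alpha_{ji},\sigma\rangle,$$
and hence $\check f(y)\le\check f(x^{\rm old})+\Lambda D(\sigma)/(2m)$.

Replace each hybrid by a point of $\mathcal X$ according to Lemma 2. Since $\sum_u\operatorname{ch}(\sigma^u)\le\operatorname{ch}(\sigma)$, this moves the average by at most $\rho\operatorname{ch}(\sigma)/m$. We obtain $m$ points of $\mathcal X$ whose average $x^{\rm new}$ satisfies
$$\check f(x^{\rm new})-\check f(x^{\rm old})\le\frac{\Lambda}{m}\Big(\rho\operatorname{ch}(\sigma)+\tfrac12D(\sigma)\Big). \tag{6}$$

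(ii) Apply this step with $m=2^{k-1},\dots,2,1$. Put $\nu:=n/\rho$, and let $\kappa$ be as in (3). We bound $\min_{\mathcal X}\check f-\check f(\bar x)$ in three ways.

First, the Lipschitz property alone gives the bound $\Lambda n=\rho\Lambda\nu$.

Second, choose every $\sigma$ by Lemma 3(a). Since $\rho\ge1$, the right-hand side of (6) is at most $2\rho\Lambda wK/m$. The total loss is at most $4\rho\Lambda wK$.

The third bound is needed only if $\kappa\le\nu$, since otherwise $\nu^{2/3}\kappa^{1/3}>\nu$. Choose every $\sigma$ by Lemma 3(b), with
$$N=mn=\rho m\nu,\qquad p=\big\lceil(m\nu)^{2/3}\kappa^{1/3}\big\rceil.$$
The condition $\kappa\le\nu$ ensures that $p\le N$. As $\kappa\ge\ln2$, we have $p\ge\nu^{2/3}/2$, so the logarithm in Lemma 3(b) is at most $\kappa+\ln2\le2\kappa$. Consequently,
$$\operatorname{ch}(\sigma)\le(m\nu)^{2/3}\kappa^{1/3},\qquad D(\sigma)\le\sqrt2\,C_1\rho\,(m\nu)^{2/3}\kappa^{1/3}.$$
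The right-hand side of (6) is then at most $(1+C_1)\rho\Lambda\nu^{2/3}\kappa^{1/3}m^{-1/3}$. Because $\sum_{i\ge0}2^{-i/3}<5$, the total loss is at most $5(1+C_1)\rho\Lambda\nu^{2/3}\kappa^{1/3}$.

The best of the three bounds gives (5) with $C=5(1+C_1)$. $\square$

### 2.3. Consequences for Task Allocation

In an asynchronous run, some components receive many more cuts than others. The next result shows that a few frequently evaluated components of small weight cannot make up for the rest.

**Corollary 1.** *Assume H1 and H2, and let $\theta>0$. If a model has gain at least $\theta\Lambda n$, then the set $F$ of components with more than*
$$\exp\Big(\frac{\theta^3n}{8C^3\rho}\Big)-2 \tag{7}$$
*distinct cuts satisfies $\sum_{j\in F}\Lambda_j\ge\theta\Lambda/2$.*

**Proof of Corollary 1.** Let $\bar x$ attain $f_{\rm rel}$, and delete the components in $F$ from both $f$ and $\check f$. If any component remains, then the reduced model has $\kappa\le\theta^3n/(8C^3\rho)$. By Theorem 1, at some $x\in\mathcal X$, the reduced model exceeds the reduced objective at $\bar x$ by at most $\theta\Lambda n/2$. If no component remains, the same conclusion holds by linearity.

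Every cut of a deleted component is at most $f^j(x)\le f^j(\bar x)+\Lambda_jn$ at this point $x$. The gain of the full model is therefore at most $\theta\Lambda n/2+n\sum_{j\in F}\Lambda_j$. $\square$

The statement counts cuts per component and does not depend on which machine computed them. It thus covers both the static and the dynamic allocation of Reference [3].

## 3. Modeling Details and Case Study

We now verify H1 and H2 for the hydrothermal model of Reference [3], with constants independent of the horizon $T$. There are $G$ units, thermal or hydro, and we omit unit indices. In period $t$, each unit has a binary status $I_t$, start-up indicator $a_t$, and shutdown indicator $b_t$. Given the initial conditions, $\mathcal X$ is defined by
$$a_t-b_t=I_t-I_{t-1},\qquad \sum_{o=t-TU+1}^{t}a_o\le I_t,\qquad \sum_{o=t-TD+1}^{t}b_o\le1-I_t. \tag{8}$$
The inequalities apply only to thermal units. They require a start-up to be followed by $TU$ periods on, and a shutdown by $TD$ periods off, within the horizon. Let $U\ge1$ be an integer bounding all these minimum times. We order the $n=3GT$ coordinates by unit and then by period.

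**Proposition 1.** *The set defined by (8) satisfies H1 with $\rho=\min\{n,6U+3\}$.*

**Proof of Proposition 1.** H1 always holds with $\rho=n$. For the other bound, suppose that the splice falls in period $t$ of some unit. All other units inherit feasible schedules. For this unit, follow $x$ before period $t$ and $x'$ after period $t+2U$. Use status $I_{t-1}$ in periods $t,\dots,t+U-1$ and status $I'_{t+2U}$ in periods $t+U,\dots,t+2U$. If $t+2U>T$, simply hold status $I_{t-1}$ to the end. In the modified periods, set the indicators to match the status changes.

The first holding interval fulfills every minimum-time requirement inherited from $x$. The second fulfills that of the only possible new transition. All later transitions are those of $x'$. The schedule is thus feasible, and it differs from the spliced vector in at most $3(2U+1)$ coordinates. $\square$

In each scenario, the output $z_t$ of a thermal unit satisfies
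$$\underline PI_t\le z_t\le\overline PI_t, \tag{9}$$
$$z_t-z_{t-1}\le I_{t-1}\overline R+(1-I_{t-1})SU,\qquad z_{t-1}-z_t\le I_t\underline R+(1-I_t)SD. \tag{10}$$
The volume $v_t$, discharge $q_t$, and spillage $s_t\ge0$ of a hydro plant satisfy
$$v_t=v_{t-1}+A_t-q_t-s_t,\qquad \underline V\le v_t\le\overline V,\qquad \underline QI_t\le q_t\le\overline QI_t. \tag{11}$$
Here, $A_t$ is the natural inflow plus the outflow of the plants immediately upstream. The river network is acyclic, and the initial volumes respect their bounds. Hydro output lies between zero and a concave piecewise-affine production function.

Power is balanced on a DC network whose line limits admit zero flows. Unlimited load shedding and surplus are available at every bus, at a fixed nonnegative price. The remaining costs are linear start-up and thermal-generation costs, and a convex piecewise-affine function of the final volumes whose Lipschitz constant is bounded over the scenarios.

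We impose the following conditions, which Reference [3] does not assume.

- **(D1)** The parameters $\overline R,\underline R,SU,SD$ are positive, $SU,SD\ge\underline P\ge0$, and $z_0=\underline PI_0$.
- **(D2)** The natural inflow of each hydro plant is always at least $\underline Q\ge0$, and spillage has no upper limit.
- **(D3)** Each production function depends only on the plant's current discharge and is nonnegative on $[0,\overline Q]$.

By *system data*, we mean the unit parameters, production functions, river network, prices, and the Lipschitz bound on the terminal cost.

**Proposition 2.** *Under (D1)–(D3), H2 holds with $\Lambda$ depending only on the system data. In particular, $\Lambda$ is independent of the horizon, the loads, the scenarios, and their partition.*

**Proof of Proposition 2.** Fix a scenario. All statuses in $[0,1]$ admit a dispatch: take $z=\underline PI$ and $q=\underline QI$, spill the remaining inflow, and balance each bus by shedding or surplus. The choice of $z$ satisfies (10) by (D1). The cost is bounded below, so the recourse function is finite.

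Now change one status $I_u$ by an amount of size $\eta$, obtaining $I'$. We repair any feasible dispatch at a cost of $O(\eta)$, where all implied constants depend only on the system data.

*Thermal units.* Let $R_0$ be the smallest of $\overline R,\underline R,SU,SD$, and let $B$ be the largest of these numbers and $\overline P$. For $o,t\in\{0,\dots,T\}$, let $d(o,t)$ be the sum of the ramp limits between $o$ and $t$, using the upward limits if $o<t$ and the downward limits if $o>t$. Then (10) is equivalent to $z_t-z_o\le d(o,t)$ for all $o,t$. Define $d'$ likewise for $I'$, and set
$$\hat z_t:=\min_o\big\{\min\{z_o,\overline PI'_o\}+d'(o,t)\big\},\qquad z'_t:=\max\{\hat z_t,\underline PI'_t\}.$$
The sequences $d'(o,\cdot)$ and $\underline PI'$ satisfy the new ramp constraints. These constraints are preserved by adding constants and by taking pointwise minima and maxima. Also, $\hat z_t\le\min\{z_t,\overline PI'_t\}$. Hence, $z'$ satisfies (9) and (10) for $I'$, and $z'_0=z_0$. Furthermore, $z'_t\le z_t$ except at $t=u$, where the excess is at most $B\eta$.

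Each term in the minimum defining $\hat z_t$ is at least $z_o+d(o,t)-2B\eta\ge z_t-2B\eta$. It is at least $z_t$ unless $u$ lies between $o$ and $t$, endpoints included. In that case, the term is at least $R_0|t-u|$, which is at least $z_t$ when $|t-u|\ge B/R_0$. Therefore,
$$\|z'-z\|_1\le2B(2B/R_0+1)\eta.$$

*Hydro plants.* Process the plants from upstream to downstream. For the current plant, let $A'$ be the new total inflow, and put
$$\epsilon:=\|A-A'\|_1+\underline Q\|I-I'\|_1,\qquad O_t:=q_t+s_t.$$
Starting from $v'_0=v_0$, define the new volume and outflow by
$$v'_t:=\min\{v_t,\ v'_{t-1}+A'_t-\underline QI'_t\},\qquad O'_t:=v'_{t-1}+A'_t-v'_t\ge\underline QI'_t.$$
By (D2), $\min\{v_t,v'_{t-1}\}\le v'_t\le v_t$, so the volume bounds hold. The deficit $e_t:=v_t-v'_t$ satisfies
$$e_t=\max\{0,\ e_{t-1}+A_t-A'_t+\underline QI'_t-O_t\}.$$
Since $O_t\ge\underline QI_t$, the increases of $e$ total at most $\epsilon$. As $e_0=0$ and $e\ge0$, its total variation is at most $2\epsilon$, and $e_T\le\epsilon$. The identity $O'_t-O_t=A'_t-A_t+e_t-e_{t-1}$ now gives $\|O'-O\|_1\le3\epsilon$.

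Let $q'_t$ be the point of $[\underline QI'_t,\min\{\overline QI'_t,O'_t\}]$ nearest to $q_t$, and spill the rest of $O'_t$. Then
$$|q'_t-q_t|\le\overline Q|I'_t-I_t|+|O'_t-O_t|.$$
By induction along the river, the discharges and final volumes change by $O(\eta)$ in total.

*Costs.* Lower the hydro outputs where the new production bounds require it, which is possible by (D3). Restore every bus injection by adding shedding or surplus. The total additional cost is $O(\eta)$. Changing one coordinate at a time shows that each scenario's recourse function is Lipschitz, with a constant $\Lambda_0>0$ depending only on the system data. We may take $\Lambda_j$ to be $\Lambda_0$ times the probability of group $j$, so $\sum_j\Lambda_j=\Lambda_0$. $\square$

**Corollary 2.** *Fix the system data and $\delta>0$. There is $\beta>0$ such that the following holds for every instance satisfying (D1)–(D3). Suppose that Algorithm 1 of Reference [3] starts with a lower bound at most $f_{\rm rel}$ and has tolerance*
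$$\mathrm{tol}_\Delta\le f_*-f_{\rm rel}-\delta T.$$
*Then it cannot stop before some component has received more than $e^{\beta T}-2$ cuts. The constant $\beta$ does not depend on $w$, the partition, the allocation, the delays, the coordination rule, or the stability centers.*

**Proof of Corollary 2.** At termination, the lower bound is at least $f_*-\mathrm{tol}_\Delta\ge f_{\rm rel}+\delta T$. By Section 2.1, some model has gain at least $\delta T$. Apply Corollary 1 with $\theta=\delta/(3G\Lambda)$, using Propositions 1 and 2. $\square$

Our case study, the *flat instance*, has one bus and one thermal unit, initially off. Its parameters are $\underline P=\overline P=2$, $TU=TD=1$, and $\overline R=\underline R=SU=SD=3$. Generation is free, a start-up costs $1$, and shedding and surplus cost $1$ per unit. There are $w$ identical equiprobable scenarios, one per worker, with net load $1$ in every period. Writing $y:=2I-\mathbf 1$, we have
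$$f^j(x)=\frac{\|y\|_1}{w},\qquad f(x)=\sum_ta_t+\|y\|_1. \tag{12}$$
Thus, $f_*=T$. Also, $f_{\rm rel}=1/2$: we have $f\ge I_1+|2I_1-1|\ge1/2$ on $\operatorname{conv}\mathcal X$, with equality at the average of the all-on and all-off schedules.

Every $\sigma\in\{\pm1\}^T$ defines a feasible schedule $I=(\mathbf 1+\sigma)/2$. The recourse function is differentiable there, so a worker called at this schedule returns the cut $\langle\sigma,y\rangle/w$.

## 4. Results

The flat instance attains Theorem 1 in every regime. We need a Kashin-type embedding by sign vectors, which is known [19]. We include the standard argument to fix the constants.

**Lemma 4.** *Let $p,q$ be positive integers with $p=1$ or $q\ge100p$. There are $h_1,\dots,h_q\in\{\pm1\}^p$ such that*
$$\frac1q\sum_{i=1}^q|\langle h_i,u\rangle|\ge\frac12\|u\|_2\qquad\text{for all }u\in\mathbb R^p.$$

**Proof of Lemma 4.** The case $p=1$ is immediate. Otherwise, draw the $h_i$ independently and uniformly. Khintchine's inequality with Szarek's constant [20] gives $\mathbb E|\langle h_1,u\rangle|\ge1/\sqrt2$ for $\|u\|_2=1$. Let $\varepsilon_i$ be independent random signs. Symmetrization and the contraction principle ([18], Chapter 11) give
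$$\mathbb E\sup_{\|u\|_2=1}\Big(\mathbb E|\langle h_1,u\rangle|-\frac1q\sum_i|\langle h_i,u\rangle|\Big)\le\frac2q\,\mathbb E\Big\|\sum_i\varepsilon_ih_i\Big\|_2\le2\sqrt{\frac pq}\le\frac15.$$
Since $1/\sqrt2-1/5>1/2$, some outcome has the required property. $\square$

**Theorem 2.** *Consider the flat instance with $T\ge1$, $w\ge1$, and $K\ge2$. Each worker can be called at $K$ feasible schedules, not necessarily distinct, so that the resulting model has gain at least $\Phi(T,w,K)/6400$. Conversely, every $K$-model has gain at most $C'\Phi(T,w,K)$, where $C'$ is absolute.*

**Proof of Theorem 2.** For the upper bound, apply Theorem 1 with $\Lambda=3$, $n=3T$, and $\rho=\min\{3T,9\}$. Then $T/3\le n/\rho\le T$, so $\Phi(n/\rho,w,K)$ is at most a constant times $\Phi:=\Phi(T,w,K)$.

For the lower bound, we (i) construct a family of models that penalize every schedule with few start-ups, and (ii) choose its parameters.

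(i) Let $r,p$ be positive integers with $2^r\le K$ and $rp\le T$. Set $k:=\lfloor K/2^r\rfloor$ and $q:=wk$, and suppose that $p=1$ or $q\ge100p$. We construct a model with
$$\min_{\mathcal X}\check f\ge\min\Big\{\frac{rp}{4},\ \frac{T}{8\sqrt p}\Big\}. \tag{13}$$

Divide the horizon into $rp$ consecutive blocks, each of length at least $T/(2rp)$. Group them into $r$ segments of $p$ blocks. Distribute the $q$ vectors of Lemma 4 among the workers, $k$ to each. For each of its vectors $h$ and each $\varepsilon\in\{\pm1\}^r$, a worker evaluates the schedule whose sign on block $b$ of segment $e$ is $\varepsilon_eh(b)$. This takes $k2^r\le K$ evaluations per worker.

Fix a feasible schedule, and let $u_e\in\mathbb R^p$ list the sums of $y$ over the blocks of segment $e$. The cut indexed by $(h,\varepsilon)$ has value $w^{-1}\sum_e\varepsilon_e\langle h,u_e\rangle$. Maximize over $\varepsilon$, and bound each worker's maximum over its $k$ vectors from below by the average. Lemma 4 yields
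$$\check f(x)\ge\sum_ta_t+\sum_{e=1}^r\frac1q\sum_{i=1}^q|\langle h_i,u_e\rangle|\ge\sum_ta_t+\frac12\sum_{e=1}^r\|u_e\|_2. \tag{14}$$

Suppose that the status changes inside at least half of the blocks. Since the unit is initially off, at least half of all its changes are start-ups. Hence, $\sum_ta_t\ge rp/4$.

Otherwise, let $n_e\le p$ count the blocks of segment $e$ on which the status is constant, so that $\sum_en_e\ge rp/2$. Then
$$\sum_e\|u_e\|_2\ge\frac{T}{2rp}\sum_e\sqrt{n_e}\ge\frac{T}{2rp}\sum_e\frac{n_e}{\sqrt p}\ge\frac{T}{4\sqrt p}.$$
In both cases, (14) gives (13).

(ii) Set $Z:=K\min\{1,wT^{-2/3}\}$, so that $\kappa=\ln(2+Z)$, and let $r_0:=\max\{1,\lfloor\log_2Z\rfloor\}$. We claim that
$$2^{r_0}\le K,\qquad \kappa\le2r_0,\qquad \frac{wK}{2^{r_0}}\ge\frac{\Phi}{2r_0}. \tag{15}$$
The first inequality follows from $Z\le K$ and $K\ge2$, and the second from $2+Z\le3\cdot2^{r_0}$. If $r_0=1$, the third follows from $\Phi\le wK$. If $r_0>1$, it follows from $2^{r_0}\le Z\le wKT^{-2/3}$ and $\Phi\le T^{2/3}\kappa^{1/3}\le2r_0T^{2/3}$.

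Assume first that $\phi:=\Phi/400\ge1$. If $r_0\le\phi$, take $r=r_0$ and $p=\lfloor\phi/r_0\rfloor$. By (15) and $\Phi^3\le T^2\kappa$,
$$q\ge\frac{wK}{2^{r_0+1}}\ge\frac{\Phi}{4r_0}\ge100p,\qquad p\le\frac{\Phi}{\kappa}\le\frac{T^2}{\Phi^2}.$$
If $r_0>\phi$, take $r=\lfloor\phi\rfloor$ and $p=1$. Then $2^r\le K$, and $p\le T^2/\Phi^2$ because $\Phi\le T$.

In both cases, $\phi/2\le rp\le\phi\le T$. The parameters are thus admissible, and (13) gives $\min_{\mathcal X}\check f\ge\Phi/3200$.

Finally, for any value of $\Phi$, we may instead call every worker at the all-on and all-off schedules. The model is then $\sum_ta_t+|\sum_ty_t|$, which is at least $1$ on $\mathcal X$. Hence, some $K$-model always has minimum at least $\max\{1,\Phi/3200\}$. Subtracting $f_{\rm rel}=1/2$ leaves at least half of this value. $\square$

Theorem 2 also measures the benefit of calling the workers at different points.

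**Corollary 3.** *On the flat instance, let $K\ge2$. If all workers are called at the same $K$ feasible schedules, the best gain is $\Theta(\Phi(T,1,K))$. If their schedules may differ, the best gain is*
$$\Theta\big(\Phi(T,1,K\min\{w,T^{2/3}\})\big).$$
*The implied constants are absolute.*

**Proof of Corollary 3.** With common schedules, the components have identical cuts, and the model coincides with that for $w=1$. For the second claim, it suffices by Theorem 2 to check that
$$\Phi(T,w,K)=\Phi(T,1,K\min\{w,T^{2/3}\}).$$
Both sides have the same $\kappa$. Their middle terms in (3) agree if $w\le T^{2/3}$. Otherwise, both middle terms are redundant, because $K\ge\ln^{1/3}(2+K)$. $\square$

Table 1 summarizes the three regimes. Progress is at first proportional to the total number of cuts. After a gain of order $T^{2/3}$, it grows only as the cube root of a logarithm, although the integrality gap is $T-1/2$.

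**Table 1.** Best gain on the flat instance for $K\ge2$, where $M=K\min\{w,T^{2/3}\}$.

| Range | Order of the best gain |
|---|---|
| $M\le T^{2/3}$ | $M$ |
| $T^{2/3}\le M\le T^{2/3}e^{T}$ | $T^{2/3}\ln^{1/3}(2+M/T^{2/3})$ |
| $M\ge T^{2/3}e^{T}$ | $T$ |

## 5. Conclusions

For a fixed system with uniformly Lipschitz recourse, polynomially many cuts per worker lift the lower bound by at most $O(T^{2/3}\ln^{1/3}T)$ above the continuous relaxation, and this order is attained. Over long horizons, the integrality gap is therefore a threshold for the tolerance. A tolerance above the gap can be certified with one cut per component and an optimal schedule. A tolerance below it by a fixed amount per period needs exponentially many cuts on every such instance.

These statements concern orders of growth. The constant $\Lambda$ includes the load-shedding price, so the bound need not be numerically restrictive for the one-week tests of Reference [3]. Theorem 2 shows that good evaluation points exist, but not that a level method finds them. Instances that require feasibility cuts are outside our analysis.

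The hypotheses also indicate what a method must change to avoid the bound. It can strengthen the relaxation, use cuts that exploit integrality [21], or keep dispatch variables in the master program. It can also split the recourse cost by period, in which case $\sum_j\Lambda_j$ may grow with $T$. Refining the scenario partition, adding workers, and changing the coordination or the stabilization all leave the exponential bound in force.

## References

1. Benders, J.F. Partitioning Procedures for Solving Mixed-Variables Programming Problems. *Numer. Math.* **1962**, *4*, 238–252.
2. Birge, J.R.; Louveaux, F.V. A Multicut Algorithm for Two-Stage Stochastic Linear Programs. *Eur. J. Oper. Res.* **1988**, *34*, 384–392.
3. Colonetti, B.; Finardi, E.C.; de Oliveira, W. A Mixed-Integer and Asynchronous Level Decomposition with Application to the Stochastic Hydrothermal Unit-Commitment Problem. *Algorithms* **2020**, *13*, 235.
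4. Lemaréchal, C.; Nemirovskii, A.; Nesterov, Y. New Variants of Bundle Methods. *Math. Program.* **1995**, *69*, 111–147.
5. Iutzeler, F.; Malick, J.; de Oliveira, W. Asynchronous Level Bundle Methods. *Math. Program.* **2020**, *184*, 319–348.
6. Hijazi, H.; Bonami, P.; Ouorou, A. An Outer-Inner Approximation for Separable Mixed-Integer Nonlinear Programs. *INFORMS J. Comput.* **2014**, *26*, 31–44.
7. Basu, A.; Jiang, H.; Kerger, P.; Molinaro, M. Information Complexity of Mixed-Integer Convex Optimization. *arXiv* **2023**, arXiv:2308.11153.
8. Klein, P.; Young, N.E. On the Number of Iterations for Dantzig–Wolfe Optimization and Packing-Covering Approximation Algorithms. *SIAM J. Comput.* **2015**, *44*, 1154–1172.
9. Magnanti, T.L.; Wong, R.T. Accelerating Benders Decomposition: Algorithmic Enhancement and Model Selection Criteria. *Oper. Res.* **1981**, *29*, 464–484.
10. Raghavan, P.; Thompson, C.D. Randomized Rounding: A Technique for Provably Good Algorithms and Algorithmic Proofs. *Combinatorica* **1987**, *7*, 365–374.
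11. Dey, S.S.; Iroume, A.; Molinaro, M. Some Lower Bounds on Sparse Outer Approximations of Polytopes. *arXiv* **2014**, arXiv:1412.3765.
12. Lovász, L.; Spencer, J.; Vesztergombi, K. Discrepancy of Set-Systems and Matrices. *Eur. J. Comb.* **1986**, *7*, 151–160.
13. Bansal, N.; Dadush, D.; Garg, S.; Lovett, S. The Gram–Schmidt Walk: A Cure for the Banaszczyk Blues. In *Proceedings of the 50th ACM Symposium on Theory of Computing*; ACM: New York, NY, USA, 2018.
14. Hobby, C.R.; Rice, J.R. A Moment Problem in $L_1$ Approximation. *Proc. Am. Math. Soc.* **1965**, *16*, 665–670.
15. Spencer, J. Six Standard Deviations Suffice. *Trans. Am. Math. Soc.* **1985**, *289*, 679–706.
16. Alon, N.; Graur, A. Efficient Splitting of Measures and Necklaces. *arXiv* **2020**, arXiv:2006.16613.
17. Dekel, O.; Ding, J.; Koren, T.; Peres, Y. Bandits with Switching Costs: $T^{2/3}$ Regret. In *Proceedings of the 46th ACM Symposium on Theory of Computing*; ACM: New York, NY, USA, 2014.
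18. Boucheron, S.; Lugosi, G.; Massart, P. *Concentration Inequalities*; Oxford University Press: Oxford, UK, 2013.
19. Schechtman, G. Random Embeddings of Euclidean Spaces in Sequence Spaces. *Isr. J. Math.* **1981**, *40*, 187–192.
20. Szarek, S.J. On the Best Constants in the Khinchin Inequality. *Stud. Math.* **1976**, *58*, 197–208.
21. Bodur, M.; Dash, S.; Günlük, O.; Luedtke, J. Strengthened Benders Cuts for Stochastic Integer Programs with Continuous Recourse. *INFORMS J. Comput.* **2017**, *29*, 77–91.
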